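# NORMAL FORMS OF STRUCTURALLY STABLE PROBLEMS IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a linear semi-infinite optimization (LSIO) problem structurally stable if small uniform perturbations of all its data keep it solvable and alter it, near the optimal set, only by a bi-Lipschitz change of variables and a shift of the objective. No boundedness, continuity or smoothness of the coefficients is assumed. We prove that a structurally stable problem whose feasible set has dimension $d\ge1$ is equivalent to exactly one of the $d$ problems
$$\operatorname{Inf}\ z\quad\text{s.t.}\quad z\ge\|u\|^2+\|v\|,\qquad u\in\mathbb R^r,\ v\in\mathbb R^{d-1-r}.$$
The case $r=0$ is stable strong uniqueness, the only possibility when the gradients of the constraints are bounded. With unbounded gradients every $r$ occurs. The Lipschitz constants are locally uniform on a dense open subset of the structurally stable problems. For this uniform stability we characterize the case $r\ge1$ in terms of the nominal data. It forces finitely many independent active constraints, strict complementarity, quadratic growth, and a reduction to a finite program of class $C^{1,1}$.

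**Key words.** Linear semi-infinite optimization, stable uniqueness, structural stability, normal form, active manifold, absolute stability.

**Mathematics Subject Classification.** 90C34, 90C31, 49J53, 52A20.

## 1 Introduction

We study problems in $\mathbb R^n$ of the form
$$\pi:\quad \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,\tag{1}$$
where $T$ is an arbitrary set and all the data are subject to uniformly small perturbations. Our aim is to find the local shapes of a minimum that survive such perturbations.

For continuous problems, Nürnberger [17] characterized the stability of strong uniqueness. Helbig and Todorov [11] extended his condition to problems with bounded gradients $a_t$, for which stable uniqueness and stable strong uniqueness coincide. Goberna, Todorov and Vera de Serio [8] showed that unbounded gradients change the picture. They studied absolutely stable systems, whose feasible set does not move under small perturbations. An absolutely stable representation of a disc has stably unique solutions, none of them strongly unique [8, Example 6.4]. Thus a sharp corner is not the only kind of minimum that can persist. It is natural to ask for the complete list, and for the conditions behind the new cases.

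We pose this question in terms of structural stability, which Guddat and Jongen [9] introduced in optimization. Its topological version was characterized for smooth finite programs by Jongen and Weber [13]. See [12] for smooth semi-infinite programs and [6] for feasible sets of linear systems. Near the optimal set of (1), the topological version amounts to stable uniqueness (Remark 4.2) and does not distinguish a corner from a disc. We therefore use bi-Lipschitz homeomorphisms, which preserve strong uniqueness and all growth rates of the objective.

Theorem 3.4 gives the complete list of stable minima: there are $d$ of them in dimension $d$. Theorem 3.3 states that a problem is structurally stable with locally uniform constants if and only if it is stably strongly unique or satisfies a *reduction condition* on its nominal data. Under this condition, fixing $r$ variables and finitely many slacks leaves a problem with a strongly unique solution, and this solution is a $C^{1,1}$ function of the fixed quantities. The data are arbitrary, so this smoothness comes from stability alone. We do not give a new description of the stably strongly unique alternative.

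The structure obtained is close to the identifiable surfaces of Wright [18], the $\mathcal U$-Lagrangian of Lemaréchal, Oustry and Sagastizábal [14], and the partial smoothness of Lewis [15]. It is usually assumed, or derived from smoothness and constant rank [16], or proved to be generic for semialgebraic sets [2]. Here it is shown to be necessary for a purely metric form of stability, also for an arbitrary closed convex set (Corollary 7.1). Normal forms like ours are classical for piecewise smooth functions [1]. One step of the proof adapts the classical fact that a degenerate Hessian forces a graph to be ruled [3, 10].

Section 2 contains the definitions and Section 3 states the main results. Section 4 proves sufficiency. Sections 5 and 6 prove necessity, by perturbing first the cost and then the constraints. Section 7 uses absolute stability to treat convex sets and to give examples.

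## 2 Preliminaries

Norms are Euclidean, and $P_S$ is the orthogonal projection onto a subspace $S$. The space $\Pi$ of problems (1), with $n$ and $T$ fixed, carries the extended distance
$$\|\pi_1-\pi\|=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|\Big\}.$$
Its balls are convex, and its closed balls are complete. A translation of the variable $x$ induces a bi-Lipschitz bijection of $\Pi$, so we may move the origin freely.

We write $F$ for the feasible set of $\pi$ (and $F_1$ for that of $\pi_1$), $\vartheta(\pi)$ for the optimal value, and
$$L(\pi,\varepsilon)=\{x\in F: c'x\le\vartheta(\pi)+\varepsilon\}.$$
A solution $\bar x$ is *strongly unique* if $c'(x-\bar x)\ge\alpha\|x-\bar x\|$ on $F$ for some $\alpha>0$. The sets of problems with a unique and with a strongly unique solution are $\Pi_U$ and $\Pi_{SU}$. The interior of the set of solvable problems is $\Omega$.

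The *strong Slater condition* (SSC) requires that $\inf_t(a_t'\hat x-b_t)>0$ for some $\hat x$. For a consistent problem it is equivalent to the consistency of all nearby problems, and to the lower semicontinuity of the feasible set mapping [7, Theorem 6.1].

The next definition applies to any two solvable problems with linear objectives and closed convex feasible sets, possibly in different spaces.

**Definition 2.1** Let $\kappa\ge1$. The problems $\pi$ and $\pi_1$ are *$\kappa$-equivalent* if there is a bijection $H:L(\pi,1/\kappa)\to L(\pi_1,1/\kappa)$ such that $H$ and $H^{-1}$ are $\kappa$-Lipschitz and
$$(c^1)'H(x)-\vartheta(\pi_1)=c'x-\vartheta(\pi).$$
They are *equivalent* if this holds for some $\kappa$. A problem $\pi\in\Omega$ is *structurally stable* if all problems in some neighborhood are equivalent to it. It is *uniformly structurally stable* if one $\kappa$ serves for a whole neighborhood.

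If two problems are $\kappa$-equivalent to a third, they are $\kappa^2$-equivalent. Equivalence preserves $\dim F$, uniqueness and strong uniqueness.

**Lemma 2.2** *(i) If $\pi$ satisfies SSC and $V=\operatorname{aff}F$, then for all $\pi_1$ near $\pi$ we have $\operatorname{aff}F_1=V$, and $F_1$ contains a fixed ball of $V$.*

*(ii) If $\pi\in\Omega$, then $\pi$ satisfies SSC and the sets $L(\pi,\varepsilon)$ are compact. If $\pi_j\to\pi$, then $L(\pi_j,\varepsilon)\to L(\pi,\varepsilon)$ in the Hausdorff distance for each $\varepsilon>0$. If also $\pi\in\Pi_U$, the solutions of $\pi_j$ converge to that of $\pi$.*

**Proof.** (i) The first assertion is [8, Theorem 4.1]. The second follows by applying lower semicontinuity to the vertices of a simplex in $F$ that spans $V$.

(ii) SSC holds because nearby problems are consistent. A recession direction $h\ne0$ of $L(\pi,\varepsilon)$ would make the problem with cost $c-\delta h$ unbounded for every $\delta>0$, so $L(\pi,\varepsilon)$ is compact.

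The feasible set mapping is closed and lower semicontinuous at $\pi$, so $F_j\to F$ in the Painlevé–Kuratowski sense. If $\beta_j\to\beta>\vartheta(\pi)$, the sets $\{x\in F_j:(c^j)'x\le\beta_j\}$ converge in the same sense to $\{x\in F:c'x\le\beta\}$, because the points with $c'x<\beta$ are dense in the latter set. Convex sets converging to a nonempty compact set converge in the Hausdorff distance. Taking $\beta_j=\beta$ gives $\vartheta(\pi_j)\to\vartheta(\pi)$ and the assertion on solutions. Then take $\beta_j=\vartheta(\pi_j)+\varepsilon$. $\square$

For a nonempty compact set $A$ and $i\ge1$, the *Kolmogorov width* $w_i(A)$ is the infimum of $\max_{x\in A}\operatorname{dist}(x,X)$ over the affine subspaces $X$ of dimension at most $i-1$. Widths are monotone in $A$ and continuous in the Hausdorff distance. For an ellipsoid they are the semiaxes. By John's theorem, a compact convex set $A\subset\mathbb R^n$ lies between an ellipsoid and its $n$-fold dilate about the center. In particular, it contains an $i$-dimensional disc of radius $w_i(A)/n$. We put $w_i(\pi,\varepsilon)=w_i(L(\pi,\varepsilon))$.

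**Lemma 2.3** *If two compact convex sets of dimension at most $n$ are $\kappa$-bi-Lipschitz homeomorphic, their widths agree up to a factor depending only on $n$ and $\kappa$.*

**Proof.** Let $\mathcal N(A,\rho)$ be the least number of sets of diameter at most $\rho$ covering $A$. By John's theorem, up to factors depending on $n$,
$$\mathcal N(A,\rho)\asymp\prod_{i\le n}\max\{1,w_i(A)/\rho\}.$$
Hence $\inf_{\rho>0}\rho^j\mathcal N(A,\rho)\asymp w_1(A)\cdots w_j(A)$; for the upper bound let $\rho\downarrow w_j(A)$. The infimum changes by a factor of at most $\kappa^j$ under the homeomorphism. Now take quotients of consecutive products. $\square$

A map is $C^{1,1}$ if its derivative is Lipschitz. We write
$$\Delta_hq(y)=q(y+h)+q(y-h)-2q(y).$$
Recall that a convex function $q$ on an open ball is $C^{1,1}$ if $\Delta_hq\le C\|h\|^2$ for small $h$. Likewise, $q-\eta\|\cdot\|^2$ is convex if $\Delta_hq\ge2\eta\|h\|^2$ for small $h$. In the proofs, $C$ and $\alpha$ denote positive constants that may change from line to line.

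## 3 The reduction condition and the main results

For $0\le r\le d-1$, the *normal form* $N_{d,r}$ is the problem
$$\operatorname{Inf}\ z\quad\text{s.t.}\quad z\ge\|u\|^2+\|v\|,\qquad (u,v,z)\in\mathbb R^r\times\mathbb R^{d-1-r}\times\mathbb R .$$
As $\varepsilon\to0$, its first $r$ widths have order $\sqrt\varepsilon$ and the other $d-r$ have order $\varepsilon$. By Lemma 2.3, different normal forms are not equivalent.

**Definition 3.1** Let $\bar x$ be a solution of $\pi$. Let $I=\{t:a_t'\bar x=b_t\}$ and $F^0=\{x:a_t'x\ge b_t,\ t\notin I\}$. We say that $\pi$ satisfies the *reduction condition of order* $r\ge1$ if $I$ is finite and there exist a linear map $P:\mathbb R^n\to\mathbb R^r$, a number $\eta>0$, an open ball $Y$ about the origin of $\mathbb R^r\times\mathbb R^I$, and a map $m:Y\to\mathbb R^n$ with $m(0)=\bar x$, such that the following statements hold, where
$$\Lambda x=\big(P(x-\bar x),\ (a_t'x-b_t)_{t\in I}\big).$$

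(R1) $\Lambda m(y)=y$ and $a_t'm(y)\ge b_t+\eta$ for all $y\in Y$ and $t\notin I$.

(R2) $c'(x-m(y))\ge\eta\|x-m(y)\|$ whenever $x\in F^0$ and $\Lambda x=y\in Y$.

(R3) The function $q(u,s)=c'm(u,s)$ is $C^{1,1}$, the function $q(\cdot,s)-\eta\|\cdot\|^2$ is convex for each $s$, and $\partial q/\partial s_t(0)>0$ for each $t\in I$.

Thus $\pi$ reduces locally to the finite program $\operatorname{Inf}\,q(u,s)$ s.t. $s\ge0$, for which (R3) expresses a second order condition and strict complementarity.

**Lemma 3.2** *Under (R1) and (R2), the function $q=c'm$ is convex. If $q$ is $C^{1,1}$, so is $m$.*

**Proof.** If $\|p\|\le\eta$, then (R2) gives
$$(c\pm p)'m(y)=\min\{(c\pm p)'x:x\in F^0,\ \Lambda x=y\}.$$
Both functions are therefore convex, and their sum is $2q$. Their second differences lie between $0$ and $2\Delta_hq$, so both are $C^{1,1}$ when $q$ is. $\square$

**Theorem 3.3** *Let $\pi\in\Pi$ be consistent, with $d=\dim F\ge1$. The following statements are equivalent:*

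*(i) $\pi$ is uniformly structurally stable.*

*(ii) $\pi\in\Omega$, and there is $\kappa\ge1$ such that all $\pi_1$ near $\pi$ satisfy*
$$\kappa^{-1}w_i(\pi,\varepsilon)\le w_i(\pi_1,\varepsilon)\le\kappa\,w_i(\pi,\varepsilon),\qquad 1\le i\le n,\quad 0<\varepsilon\le1/\kappa.\tag{2}$$

*(iii) Either $\pi\in\operatorname{int}\Pi_{SU}$, in which case we put $r=0$, or $\pi$ satisfies the reduction condition of some order $r\ge1$.*

*In this case $\pi$ is equivalent to $N_{d,r}$. If $r\ge1$, then the gradients $a_t$, $t\in I$, are linearly independent, $|I|\le d-1-r$, and the solution of a problem near $\pi$ depends only on its cost and its constraints indexed by $I$.*

**Theorem 3.4** *Let $\pi$ be structurally stable, with $d=\dim F\ge1$. Then $\pi$ is equivalent to exactly one normal form $N_{d,r}$, and $r=0$ if and only if $\pi\in\operatorname{int}\Pi_{SU}$. Moreover, $\pi$ is a limit of uniformly structurally stable problems.*

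In particular, the structurally stable problems lie between $\operatorname{int}\Pi_{SU}$ and $\operatorname{int}\Pi_U$. For problems with SSC and bounded gradients, membership in either set is equivalent to the extended Nürnberger condition ([11, Theorem 4.1]; see [8, Theorem 3.2]). For these problems, that condition therefore characterizes structural stability, and only $r=0$ occurs.

The implication (i) $\Rightarrow$ (ii) of Theorem 3.3 is Lemma 2.3.

## 4 A Lipschitz Morse lemma and sufficient conditions

**Lemma 4.1** *Let $F\subset\mathbb R^d$ be closed and convex, with $d\ge1$ and $0\in F$, and let $K\ge1$. Assume that $F$ contains a ball of radius $1/K$ with center $\hat x$. Let $P:\mathbb R^d\to\mathbb R^r$ be linear, $r\ge0$, and let $\|\hat x\|,\|c\|,\|P\|\le K$. Let $m:\{u\in\mathbb R^r:\|u\|<1/K\}\to F$ be $K$-Lipschitz, with $m(0)=0$, $Pm(u)=u$, and*
$$K^{-1}\|u\|^2\le c'm(u)\le K\|u\|^2,\tag{3}$$
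$$c'(x-m(u))\ge K^{-1}\|x-m(u)\|\quad\text{if }x\in F,\ Px=u.\tag{4}$$
*Then $0$ is the unique minimizer of $c'x$ on $F$, we have $r\le d-1$, and this problem is $\kappa$-equivalent to $N_{d,r}$, where $\kappa$ depends only on $d$ and $K$.*

**Proof.** All constants below depend only on $d$ and $K$. By (3) and (4), $c'x\ge\alpha\|x\|^2$ for $x\in F$ with $\|x\|\le\alpha$. By convexity, $0$ is the unique minimizer, and for small $\varepsilon$ all $\varepsilon$-optimal points have norm at most $C\sqrt\varepsilon$.

We first choose coordinates. Put $\lambda=1/(2K^3)$ and $x_1=\frac12(\lambda\hat x+m(-\lambda P\hat x))$. Then $Px_1=0$, and $F$ contains the ball of radius $\lambda/(2K)$ about $x_1$. The unique minimizer $0$ is not interior to $F$, so $\|x_1\|\ge\lambda/(2K)$. By (4), the vector $e=x_1/(c'x_1)$ has norm at most $K$.

Put $u=Px$ and $z=c'x$, and let $v$ be the orthogonal projection of $x-ze$ onto $\ker P\cap c^\perp$. The vectors $m(u)-(c'm(u))e$ show that $P$ maps $c^\perp$ onto $\mathbb R^r$ with a right inverse of norm at most $C$. Hence $r\le d-1$, and $(u,v,z)$ are linear coordinates of bounded distortion, in which $x_1=(0,0,z_1)$ with $\alpha\le z_1\le C$.

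On a ball of fixed radius about the origin, the convex function $f(u,v)=\min\{z:(u,v,z)\in F\}$ takes values in $[0,z_1]$. It is therefore $C$-Lipschitz on a smaller ball, and $F$ coincides with its epigraph in a fixed neighborhood of $0$. Write $m(u)=(u,\psi(u),q(u))$ and
$$p(u,v)=f(u,\psi(u)+v)-q(u).$$
By (4), $q(u)$ is the minimum of $z$ on $F\cap P^{-1}(u)$, so $q$ is convex. The function $p$ is Lipschitz and convex in $v$, with $p(u,0)=0$ and $p(u,v)\ge\alpha\|v\|$. After the bi-Lipschitz shear $v\mapsto v-\psi(u)$, the $\varepsilon$-optimal set becomes
$$\{q(u)+p(u,v)\le z\le\varepsilon\}.\tag{5}$$

Next, let $g$ be a Lipschitz function on a ball about $0$, with $g(0)=0$, that increases at rate at least $\alpha$ along every ray. Then $\xi\mapsto g(\xi)\xi/\|\xi\|$ is bi-Lipschitz, and its image contains a ball of fixed radius about $0$. Indeed, for unit vectors $\omega,\tilde\omega$ and $0\le\sigma\le\rho$,
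$$\|\rho\omega-\sigma\tilde\omega\|\asymp(\rho-\sigma)+\sigma\|\omega-\tilde\omega\|.$$
Moreover, $\min\{g(\rho\omega),g(\sigma\tilde\omega)\}\asymp\sigma$, and $g(\rho\omega)-g(\sigma\tilde\omega)$ differs from $g(\rho\omega)-g(\sigma\omega)\asymp\rho-\sigma$ by at most $C\sigma\|\omega-\tilde\omega\|$.

This applies to $g=p(u,\cdot)$ by convexity. It also applies to $g=\sqrt q$, since by (3) and convexity the subgradients of $q$ at $u$ have norm at most $C\|u\|$, and the radial derivative of $q$ is at least $q(u)/\|u\|$. As $p$ is Lipschitz in $u$, the triangular map
$$(u,v,z)\mapsto\Big(\sqrt{q(u)}\,\frac{u}{\|u\|},\ p(u,v)\frac{v}{\|v\|},\ z\Big)$$
is bi-Lipschitz. For a fixed small $\varepsilon$, it takes (5) onto $\{\|u\|^2+\|v\|\le z\le\varepsilon\}$. $\square$

**Proof of Theorem 3.3, (iii) $\Rightarrow$ (i) and the final assertions.** It suffices to show that Lemma 4.1 applies to every $\pi_1$ near $\pi$, within $V=\operatorname{aff}F$ and after a translation, with the same $r$ and $K$. Under SSC, Lemma 2.2(i) provides the required ball.

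Suppose that the open ball of radius $2\delta$ about $\pi$ lies in $\Pi_{SU}$, and let $\|\pi_1-\pi\|<\delta$. A strongly unique solution stays optimal under small changes of the cost. The solution $x_1$ of $\pi_1$ is therefore, by connectedness, optimal for all costs within distance $\delta$ of $c^1$. This gives $(c^1)'(x-x_1)\ge\delta\|x-x_1\|$ on $F_1$. By Lemma 2.2(ii), $x_1$ is bounded for $\pi_1$ near $\pi$. Thus Lemma 4.1 applies with $r=0$.

Now assume the reduction condition, with $\bar x=0$, so that $\Lambda$ is linear. For small $s$ with positive coordinates, $m(0,s)$ is a strong Slater point. By Lemma 3.2, $m$ is $C^{1,1}$. Shrinking $Y$, we may assume that $\partial q/\partial s_t\ge\alpha$ on $Y$.

Let $\beta=\|\pi_1-\pi\|$ be small. Define $F_1^0$ and $\Lambda_1$ from the data of $\pi_1$, keeping $I$, $P$ and $\bar x$. The map $\Lambda_1\circ m$ differs from the identity by $O(\beta)$ in the $C^{1,1}$ norm. It has an inverse $\Psi$ on $\frac12Y$ with the same property. Put
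$$m_1=m\circ\Psi,\qquad q_1=(c^1)'m_1.$$
Then $\Lambda_1m_1(y)=y$, and $m_1(y)\in F_1^0$ by (R1). We claim that
$$(c^1)'(x-m_1(y))\ge\tfrac\eta2\|x-m_1(y)\|\quad\text{if }x\in F^0_1,\ \Lambda_1x=y\in\tfrac12Y.\tag{6}$$

By convexity we may assume that $\|x-m_1(y)\|\le1$. The linear part of $\Lambda_1$ annihilates $x-m_1(y)$, so
$$\|\Lambda x-\Psi(y)\|=\|\Lambda(x-m_1(y))\|\le C\beta\|x-m_1(y)\|.$$
Hence $\tilde x=m(\Lambda x)$ is defined, and $\|\tilde x-m_1(y)\|\le C\beta\|x-m_1(y)\|$. The point $x$ violates the nominal constraints outside $I$ by at most $C\beta$. By (R1), $(x+\tilde x)/2\in F^0$. Now (R2) gives $c'(x-\tilde x)\ge\eta\|x-\tilde x\|$, and (6) follows.

The map $\nabla q_1-(\nabla q)\circ\Psi$ has supremum norm and Lipschitz constant $O(\beta)$. Also, $\Psi(y+h)=\Psi(y)+h+O(\beta\|h\|)$. For small $\beta$, (R3) therefore gives $\partial q_1/\partial s_t\ge\alpha$ and
$$h'(\nabla q_1(y+h)-\nabla q_1(y))\ge\eta\|h\|^2,\qquad h\in\mathbb R^r\times\{0\}.$$
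Optimality of $\bar x$ gives $\nabla_uq(0)=0$. Hence the strongly convex function $q_1(\cdot,0)$ has a critical point $u_1=O(\beta)$.

Consider the map $u\mapsto m_1(u_1+u,0)\in F_1$, and take its value at $0$ as the new origin. It satisfies (3) with a fixed constant. Suppose that $x\in F_1$ is close to $m_1(u_1+u,0)$ and $\Lambda_1x=(u_1+u,s)$. Then $s\ge0$, and (6) yields
$$\begin{aligned}(c^1)'(x-m_1(u_1+u,0))&\ge\tfrac\eta2\|x-m_1(u_1+u,s)\|+\alpha\|s\|\\&\ge\alpha\|x-m_1(u_1+u,0)\|.\end{aligned}$$
By convexity this extends to the whole slice, which proves (4). Thus all problems near $\pi$ are $\kappa$-equivalent to $N_{d,r}$ for one $\kappa$.

The solution $m_1(u_1,0)$ of $\pi_1$ was constructed from $c^1$ and the perturbed constraints indexed by $I$ alone. Since $m(u,s)\in F$ for $s\ge0$, the map $\Lambda$ takes $V$ onto $\mathbb R^r\times\mathbb R^I$. So the active gradients are independent and $r+|I|\le d$. Equality would make $m(\cdot,0)$ affine, contrary to (R3). $\square$

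**Remark 4.2** If Definition 2.1 only required homeomorphisms, the stable problems would be exactly those of $\operatorname{int}\Pi_U$. Near a unique solution, and for $d\ge1$, the set $F$ is in suitable coordinates the epigraph of a finite convex function $f(v)$ that is positive off the origin. The homeomorphism $(v,z)\mapsto(f(v)v/\|v\|,z)$ leads to $N_{d,0}$, and $d$ is locally constant by Lemma 2.2. Conversely, a homeomorphism preserves uniqueness. Uniqueness holds for almost every nearby cost, namely wherever the concave optimal value function is differentiable.

## 5 Perturbations of the cost

In this section the closed convex set $F\subset\mathbb R^n$ is fixed. We write $\vartheta(c)$ for the optimal value and $L_c(\varepsilon)$ for the $\varepsilon$-optimal set. Let $W$ be an open ball of costs, all of which give solvable problems. The concave function $\vartheta$ is differentiable at $c\in W$ exactly when the solution $x(c)$ is unique, and then $\nabla\vartheta(c)=x(c)$. For such $c$ put
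$$R_c(p)=\vartheta(c)+p'x(c)-\vartheta(c+p).$$
This function is convex and nonnegative. It vanishes exactly when $x(c)$ is optimal for $c+p$. From the definitions,
$$-p'(x-x(c))\le\varepsilon+R_c(p),\qquad x\in L_c(\varepsilon).\tag{7}$$

**Lemma 5.1** *For almost every $c\in W$ there is an integer $r\ge0$ such that, as $\varepsilon\to0$, the quotient $w_i(L_c(\varepsilon))/\sqrt\varepsilon$ has a finite positive limit for $i\le r$ and tends to $0$ for $i>r$.*

**Proof.** By Alexandrov's theorem [4, Section 6.4], for almost every $c$ we have $R_c(p)=\frac12p'Qp+o(\|p\|^2)$, with $Q$ positive semidefinite. Lagrange duality for the constraint $c'x\le\vartheta(c)+\varepsilon$ gives
$$\max_{x\in L_c(\varepsilon)}\frac{-p'(x-x(c))}{\sqrt\varepsilon}=\inf_{\lambda>0}\frac{1+R_c(\sqrt\varepsilon\,\lambda p)/\varepsilon}{\lambda}.$$
The numerator on the right converges to $1+\frac12\lambda^2p'Qp$ uniformly for bounded $\lambda$, and $R_c(\sqrt\varepsilon\lambda p)/\lambda$ is nondecreasing in $\lambda$. Hence the infimum tends to $\sqrt{2p'Qp}$. Thus $(L_c(\varepsilon)-x(c))/\sqrt\varepsilon$ converges in the Hausdorff distance to an ellipsoid of dimension $r=\operatorname{rank}Q$. $\square$

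The next result is the central step. If the same $r$ occurs throughout $W$, with uniform bounds on the first $r$ widths, then the remaining widths improve from $o(\sqrt\varepsilon)$ to $O(\varepsilon)$.

**Proposition 5.2** *Let $W$ have center $\bar c$ and radius $\delta$. Suppose that there are $r\ge0$ and $K\ge1$ such that, for every $c\in W$,*
$$\begin{gathered}w_1(L_c(\varepsilon))\le K\sqrt\varepsilon,\qquad w_r(L_c(\varepsilon))\ge\sqrt\varepsilon/K\qquad(0<\varepsilon\le1/K),\\ w_{r+1}(L_c(\varepsilon))=o(\sqrt\varepsilon)\qquad(\varepsilon\to0),\end{gathered}\tag{8}$$
*where the lower bound is omitted if $r=0$. Then the solution $x(c)$ is unique and Lipschitz on $W$. Put $\bar x=x(\bar c)$. The following statements hold with constants depending only on $n$, $K$ and $\delta$.*

*(a) $\bar c'(x-\bar x)\ge\alpha\|x-\bar x\|^2$ for $x\in F$ with $\|x-\bar x\|\le1$.*

*(b) The costs minimized at $\bar x$ span a subspace $\bar S^\perp$, where $\dim\bar S=r$. They include $W\cap\bar S^\perp$, and*
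$$\bar c'(x-\bar x)\ge\alpha\operatorname{dist}(x-\bar x,\bar S),\qquad x\in F.$$

*(c) Let $S$ be a subspace with $\|P_S-P_{\bar S}\|\le\frac14$, and let $u\in S$ with $\|u\|\le\alpha$. Then there is $c\in W$ such that*
$$\|c-\bar c\|\le C\|u\|,\qquad P_S(x(c)-\bar x)=u,\qquad \operatorname{dist}(x(c)-\bar x,\bar S)\le C\|u\|^2.$$

**Proof.** *Step 1: Lipschitz continuity.* The diameter of $L_c(\varepsilon)$ is at most $2K\sqrt\varepsilon$ for $\varepsilon\le1/K$. So the solution is unique, and
$$c'(x-x(c))\ge\|x-x(c)\|^2/(4K^2)\quad\text{if }x\in F,\ \|x-x(c)\|\le1.$$
This includes (a). The map $x(\cdot)=\nabla\vartheta$ is continuous, and
$$c'(x(\tilde c)-x(c))\le(c-\tilde c)'(x(\tilde c)-x(c)).$$
Hence $x(\cdot)$ is $4K^2$-Lipschitz locally, and so on $W$. Consequently,
$$x(\tilde c)\in L_c(4K^2\|\tilde c-c\|^2),\qquad c,\tilde c\in W.\tag{9}$$

*Step 2: the normal cones.* Fix $c\in W$. Let $Z$ be the closed convex cone of all costs minimized at $x(c)$, and let $E$ be its span. Choose $\tilde c\in W$ in the relative interior of $Z$. Applying (7) at $\tilde c$ with small $p\in E$ shows that $L_{\tilde c}(\varepsilon)$ lies within $O(\varepsilon)$ of $x(c)+E^\perp$. The lower bound in (8) then gives $\dim E\le n-r$.

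Let $G$ be the smallest face of $Z$ containing $c$. We claim that $\dim G\ge n-r$. Otherwise there is a subspace $X\perp G$ of dimension $r+1$. Every segment in $Z$ with midpoint $c$ lies in $G$, so $0$ is an extreme point of $(Z-c)\cap X$.

Take a closed ball $B$ about $0$ in $X$ with $c+B\subset W$, and let $\Sigma$ be its boundary sphere. The convex hull of the compact set $\Sigma_0=\Sigma\cap(Z-c)$ does not contain $0$. So there is $\xi\in X$ with $\xi'p>0$ on $\Sigma_0$. The function $R_c$ is nonnegative, and positive on $\Sigma\setminus\Sigma_0$. By compactness, $R_c(p)+\lambda\xi'p>0$ on $\Sigma$ for some small $\lambda>0$.

For every $\zeta\in X$ close to $\lambda\xi$, the function $R_c(p)+\zeta'p$ is still positive on $\Sigma$, and it vanishes at $0$. It attains its minimum over $B$ at an interior point $p$, where
$$\Phi(p):=P_X(x(c+p)-x(c))=\zeta.$$
Thus the image of the Lipschitz map $\Phi:B\to X$ has nonempty interior.

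On the other hand, by (8) and (9), $\Phi$ maps the ball of radius $\rho$ about any fixed interior point of $B$ to a set whose $(r+1)$-st width is $o(\rho)$. Its derivative is therefore singular wherever it exists. By the area formula [4, Section 3.3], $\Phi(B)$ has measure zero in $X$. This contradiction proves the claim.

It follows that $\dim E=n-r$ and that $c$ is in the relative interior of $Z$. The same applies to every point of $Z\cap W$. So $Z\cap W$ is both open and closed in the convex set $E\cap W$, and the two coincide. Put $S(c)=E^\perp$. For $\|c-\bar c\|<\delta/2$, inequality (7) gives
$$c'(x-x(c))\ge\tfrac\delta2\operatorname{dist}(x-x(c),S(c)),\qquad x\in F.\tag{10}$$
This proves (b). Statement (c) is trivial for $r=0$, so assume $r\ge1$.

*Step 3: variation of $S(c)$.* Let $c,\tilde c$ be within $\delta/2$ of $\bar c$, and let $\|c-\tilde c\|^2\le\varepsilon\le1/K$. For $x\in L_c(\varepsilon)$, Step 1 gives
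$$\tilde c'x-\vartheta(\tilde c)=\tilde c'(x-x(c))+\big(\tilde c'x(c)-\vartheta(\tilde c)\big)\le(1+2K+4K^2)\varepsilon.$$
By (10), $L_c(\varepsilon)$ lies within $C\varepsilon$ of a translate of $S(\tilde c)$, and also of a translate of $S(c)$. It contains a disc of radius $\sqrt\varepsilon/(nK)$ parallel to some $r$-dimensional subspace $D$. The three subspaces have the same dimension, so $P_{S(c)}$ and $P_{S(\tilde c)}$ are within $C\sqrt\varepsilon$ of $P_D$.

This has two consequences. First, $\|P_{S(c)}-P_{S(\tilde c)}\|\le C\|c-\tilde c\|$. Second, for $\varepsilon\le\alpha$ and every unit vector $e$ with $\|P_{S(c)}e\|\ge\frac12$,
$$\max_{x,\tilde x\in L_c(\varepsilon)}e'(x-\tilde x)\ge\frac{\sqrt\varepsilon}{2nK}.\tag{11}$$

*Step 4: proof of (c).* Let $p\in S$ with $0<\|p\|\le\alpha$, and put $c=\bar c+p/2$. By Step 3, (11) applies to $e=p/\|p\|$. Adding (7) for $p/2$ and $-p/2$, and using the concavity of $\vartheta$, we get
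$$\frac{\|p\|\sqrt\varepsilon}{4nK}\le2\varepsilon+2\vartheta(c)-\vartheta(\bar c)-\vartheta(\bar c+p)\le2\varepsilon+R_{\bar c}(p).$$
The choice $\sqrt\varepsilon=\|p\|/(16nK)$ gives $R_{\bar c}(p)\ge\|p\|^2/(128n^2K^2)$.

For small $u\in S\setminus\{0\}$, the function $R_{\bar c}(p)+u'p$ is therefore positive on the sphere $\|p\|=256n^2K^2\|u\|$ of $S$. It has a minimizer $p$ inside this sphere, and there $P_S(x(\bar c+p)-\bar x)=u$. The distance estimate follows from (9) and (10). For $u=0$, take $c=\bar c$. $\square$

## 6 Perturbations of the constraints and necessary conditions

**Proof of Theorem 3.3, (ii) $\Rightarrow$ (iii).** Choose $\delta>0$ such that all problems in the open ball of radius $2\delta$ about $\pi$ are solvable and satisfy (2). By Lemma 5.1, one of these problems has the width asymptotics stated there, for some $r$. By (2), all of them satisfy (8) with this $r$ and a common $K$.

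Each such problem $\pi_1$ thus has a unique solution $x(\pi_1)$, which is continuous in $\pi_1$ by Lemma 2.2. The costs minimized at $x(\pi_1)$ span a subspace $S(\pi_1)^\perp$ of dimension $n-r$. On the open ball $\mathcal U$ of radius $\delta$ about $\pi$, Proposition 5.2 applies with uniform constants.

If $r=0$, part (b) of that proposition gives $\mathcal U\subset\Pi_{SU}$. Assume from now on that $r\ge1$ and $\bar x=x(\pi)=0$.

*Step 1: the active set is finite and constant.* Let $\pi_1\in\mathcal U$ and $x_1=x(\pi_1)$. Suppose that some constraint $t$ has slack in $(0,\delta)$ at $x_1$. Deleting it does not change the feasible set near $x_1$, so it does not change the cone $Z$ of costs minimized at $x_1$.

Since $r\ge1$, there are vectors $a\notin\operatorname{span}Z$ arbitrarily close to $a_t^1$. Replace the constraint by $a'x\ge a'x_1$. The new problem is within $2\delta$ of $\pi$, and $x_1$ solves it. The costs minimized at $x_1$ now include $Z$ and $a$, and these span a space of dimension $n-r+1$. This is a contradiction.

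Hence every slack at $x(\pi_1)$ belongs to $\{0\}\cup[\delta,\infty)$. For fixed $t$ the slack is continuous on the connected set $\mathcal U$. Therefore, for all $\pi_1\in\mathcal U$,
$$(a_t^1)'x(\pi_1)=b_t^1\quad(t\in I),\qquad (a_t^1)'x(\pi_1)\ge b^1_t+\delta\quad(t\notin I).\tag{12}$$
The equations in (12) remain solvable when the $b_t$ are varied independently. So the $a_t$, $t\in I$, are linearly independent, and $I$ is finite.

*Step 2: construction of $m$.* Put $S=S(\pi)$ and $P=P_S$, and identify $S$ with $\mathbb R^r$. Suppose that $\pi_j\to\pi$ and $p_j\to p$, where $p_j\perp S(\pi_j)$ and $\|p_j\|\le\delta/2$. By Proposition 5.2(b), $x(\pi_j)$ minimizes $c^j+p_j$ on $F_j$. In the limit, $\bar x$ minimizes $c+p$ on $F$, so $p\perp S$. Since the dimensions agree, $S(\pi_j)\to S$.

We can therefore choose a ball $\mathcal U_0$ about $\pi$, of radius less than $\delta$, such that for $\pi_1\in\mathcal U_0$
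$$\|P_{S(\pi_1)}-P\|\le\tfrac14,\quad\text{and hence}\quad\operatorname{dist}(h,S(\pi_1))\ge\tfrac34\|h\|\ \text{ for }h\in\ker P.\tag{13}$$

Let $y=(u,s)$ be small, and let $\pi_s$ be obtained from $\pi$ by replacing $b_t$ with $b_t+s_t$ for $t\in I$. Apply Proposition 5.2(c) to $\pi_s$ and the vector $u-Px(\pi_s)$. We obtain a cost $c_y$ such that the problem $\pi_y$, with the constraints of $\pi_s$ and the cost $c_y$, has a solution $m(y)$ with $Pm(y)=u$. Moreover, $m(0)=0$ and $\pi_y\to\pi$ as $y\to0$. Property (R1) follows from (12).

If $x\in F^0$ and $\Lambda x=y$, then $x$ is feasible for $\pi_y$ and $x-m(y)\in\ker P$. Proposition 5.2(b) and (13) give $c_y'(x-m(y))\ge\alpha\|x-m(y)\|$. Since $c_y\to c$, (R2) holds on a small ball $Y$. In particular, $q=c'm$ is convex, and $q(\Lambda x)\le c'x$ whenever $x\in F^0$ and $\Lambda x\in Y$.

*Step 3: $q$ is $C^{1,1}$.* Let $\tau_1,\dots,\tau_r$ be an orthonormal basis of $S$, and let $e_t$ be the coordinate vectors of $\mathbb R^I$. For a small fixed $\gamma>0$, consider the basis of $\mathbb R^r\times\mathbb R^I$ formed by the vectors $(\tau_i,0)$ and $(\tau_1,\gamma e_t)$. We show that each of its members $h$ satisfies
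$$\Delta_{\lambda h}q(y)\le C\lambda^2\quad\text{for all small }y\text{ and }\lambda.\tag{14}$$

Take $h=(\tau_1,\gamma e_t)$. A strong Slater point $\hat x$ of $\pi$ is also one of $\pi_y$, with slacks bounded away from zero. So there is a Lagrange multiplier $\mu\ge0$ such that $m(y)$ minimizes $c_y-\mu a_t$ subject to all the constraints of $\pi_y$ other than $t$. The inequality $\mu a_t'(\hat x-m(y))\le c_y'(\hat x-m(y))$ shows that $\mu\le C$.

We now tilt the constraint $t$ about $m(y)$. Let $\pi_1$ be obtained from $\pi_y$ by replacing this constraint with
$$(a_t-\gamma\tau_1)'(x-m(y))\ge0$$
and the cost with
$$c_y-\mu\gamma\tau_1=(c_y-\mu a_t)+\mu(a_t-\gamma\tau_1).$$
Then $m(y)$ solves $\pi_1$. Fix $\gamma$ so small that $\pi_1\in\mathcal U_0$ for all small $y$.

Proposition 5.2(c) gives points $x^+$ and $x^-$, which solve problems in $\mathcal U$ having the constraints of $\pi_1$, such that
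$$P(x^\pm-m(y))=\pm\lambda\tau_1,\qquad\operatorname{dist}(x^\pm-m(y),S(\pi_1))\le C\lambda^2.$$
These points lie in $F^0$. By (12), all constraints of $\pi_1$ indexed by $I$ are active at them. In particular $a_t'(x^\pm-m(y))=\pm\gamma\lambda$, and $\Lambda x^\pm=y\pm\lambda h$.

The vector $x^++x^--2m(y)$ lies in $\ker P$, so its norm is at most $C\lambda^2$ by (13). Hence
$$\Delta_{\lambda h}q(y)\le c'(x^++x^--2m(y))\le C\lambda^2.$$
For $h=(\tau_i,0)$ the same argument works with $\pi_1=\pi_y$ and $\tau_i$ in place of $\tau_1$. This proves (14).

Denote the basis by $h_1,\dots,h_k$. If $h=\sum_j\lambda_jh_j$ is small, convexity gives
$$\Delta_hq(y)\le\frac1k\sum_j\Delta_{k\lambda_jh_j}q(y)\le C\|h\|^2.$$
After shrinking $Y$, the function $q$ is therefore $C^{1,1}$. By Lemma 3.2, so is $m$.

*Step 4: the rest of (R3).* For small $h\in\mathbb R^r\times\{0\}$, the points $m(y\pm h)$ are feasible for $\pi_y$, and their distance from $m(y)$ is at least $\|h\|$. Proposition 5.2(a) gives $c_y'\Delta_hm(y)\ge2\alpha\|h\|^2$. Since $\|\Delta_hm(y)\|\le C\|h\|^2$ and $c_y\to c$, we have $\Delta_hq(y)\ge\alpha\|h\|^2$ near the origin. This is the required strong convexity.

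Finally, the origin minimizes $q$ on $\{s\ge0\}$. So $\nabla_uq(0)=0$ and $\partial q/\partial s_t(0)\ge0$ for $t\in I$. Suppose that $\partial q/\partial s_t(0)=0$ for some $t$. By convexity, the origin still minimizes $q$ when the restriction $s_t\ge0$ is dropped. Then $\bar x$ remains locally, and hence globally, optimal when $b_t$ is slightly lowered. The constraint $t$ becomes inactive, contrary to (12). $\square$

**Proof of Theorem 3.4.** Take any closed ball $\mathcal B\subset\Omega$ about $\pi$ that consists of problems equivalent to $\pi$. Let $\mathcal A_j$ be the set of $\pi_1\in\mathcal B$ that satisfy (2) with $\kappa=j$. These sets are closed by Lemma 2.2, and they cover $\mathcal B$ by Lemma 2.3. By Baire's theorem, some $\mathcal A_j$ contains an open ball of $\Pi$.

The center $\pi_2$ of that ball satisfies statement (ii) of Theorem 3.3 with $\kappa=j^2$. It is therefore uniformly structurally stable and equivalent to some $N_{d,r}$. Hence $\pi$ is equivalent to $N_{d,r}$. Since $\mathcal B$ can be arbitrarily small, $\pi$ is a limit of uniformly structurally stable problems.

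Different normal forms are not equivalent, and $N_{d,r}$ has a strongly unique solution exactly when $r=0$. As all problems near $\pi$ are equivalent to $N_{d,r}$, the remaining assertions follow. $\square$

## 7 Absolute stability and examples

Every nonempty compact convex set $F$ has an absolutely stable representation when $T$ is infinite [5, Example 1]. For an explicit one, take unit vectors $e_j$ that have every unit vector as a cluster point, and use
$$j\,e_j'x\ge j\min_{\xi\in F}e_j'\xi-1,\qquad j\in\mathbb N,\tag{15}$$
repeating constraints if $T$ is uncountable. All slacks are at least $1$ on $F$, while their infimum is $-\infty$ at each point outside $F$. So small perturbations leave $F$ unchanged [8, Theorem 6.1]. This turns our results into a statement about arbitrary convex sets.

**Corollary 7.1** *Let $F$ be a closed convex set of dimension $d\ge1$, and let $c$ be a cost whose set of minimizers on $F$ is nonempty and bounded. Consider the problems $\operatorname{Inf}\,\tilde c'x$ s.t. $x\in F$, for $\tilde c$ near $c$.*

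*(i) If they are all equivalent, they are equivalent to a normal form $N_{d,r}$.*

*(ii) They are all $\kappa$-equivalent, for one $\kappa$ and some neighborhood of $c$, if and only if either a solution $\bar x$ for $c$ is strongly unique, or there are $r\ge1$, $P$ and $m:Y\to F$ satisfying $m(0)=\bar x$, $\Lambda m(y)=y$, (R2) and (R3), with $I=\emptyset$ and $F^0=F$. In the second case $m(Y)$ is a $C^{1,1}$ manifold containing the solutions for all nearby costs.*

**Proof.** The sets $L_{\tilde c}(1)$ are uniformly bounded for $\tilde c$ near $c$, so intersecting $F$ with a large ball does not change them. By convexity it does not affect the conditions in (ii) either, after shrinking $Y$. Represent the truncated set by (15). Then $I=\emptyset$, the slack inequality in (R1) is automatic, and small perturbations of the constraints have no effect. Strong uniqueness is then automatically stable [8, Theorem 6.2]. Apply Theorems 3.3 and 3.4. The last assertion follows from Lemma 3.2 and the formula for the perturbed solution in Section 4. $\square$

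**Example 7.2** *Every normal form occurs when $T$ is infinite.* Given $0\le r<d\le n$, embed the set $\{\|u\|^2+\|v\|\le z\le1\}$ in $\mathbb R^n$, represent it by (15), and minimize $z$. For $r=0$ the problem belongs to $\operatorname{int}\Pi_{SU}$. For $r\ge1$ the reduction condition holds with $I=\emptyset$ and $m(u)=(u,0,\|u\|^2)$. The disc of [8, Example 6.4] has normal form $N_{2,1}$.

**Example 7.3** *Structural stability depends on the representation.* Represent the unit ball of $\mathbb R^3$ by (15), add the constraint $x_1\ge0$, and minimize $x_1+x_3$. The reduction condition of order $1$ holds with
$$m(u,s)=\big(s,\ u,\ -\sqrt{1-s^2-u^2}\big).$$
The problem is uniformly structurally stable, although it is neither absolutely stable nor strongly unique. Now list the constraint $x_1\ge0$ twice. The two copies can be perturbed to $x_1\pm\gamma x_2\ge0$, which makes the solution strongly unique. So the second problem is not structurally stable.

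**Example 7.4** *Structural stability need not be dense in $\operatorname{int}\Pi_U$.* Let $f:\mathbb R\to\mathbb R$ have a continuous, strictly increasing derivative, with $f(0)=f'(0)=0$ and $f''=0$ almost everywhere. Represent $\{(u,z):f(u)\le z\le1\}$ by (15) and minimize $z$. All nearby problems have a unique solution.

Suppose that one of them is structurally stable. By Theorem 3.4, some nearby problem is uniformly structurally stable. It satisfies (8) on a ball of costs, as shown in Section 6, so its solution is locally Lipschitz in the cost by Proposition 5.2. Then $(f')^{-1}$ is Lipschitz on an interval, which contradicts $f''=0$ almost everywhere.

## References

[1] Agrachev, A.A., Pallaschke, D., and Scholtes, S., On Morse theory for piecewise smooth functions, *J. Dynam. Control Systems*, Vol. 3, pp. 449-469, 1997.

[2] Bolte, J., Daniilidis, A., and Lewis, A.S., Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.*, Vol. 36, pp. 55-70, 2011.

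[3] Caffarelli, L., Nirenberg, L., and Spruck, J., The Dirichlet problem for the degenerate Monge-Ampère equation, *Rev. Mat. Iberoamericana*, Vol. 2, pp. 19-27, 1986.

[4] Evans, L.C., and Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[5] Goberna, M.A., Larriqueta, M., and Vera de Serio, V.N., On the stability of the boundary of the feasible set in linear optimization, *Set-Valued Anal.*, Vol. 11, pp. 203-223, 2003.

[6] Goberna, M.A., and López, M.A., Topological stability of linear semi-infinite inequality systems, *J. Optim. Theory Appl.*, Vol. 89, pp. 227-236, 1996.

[7] Goberna, M.A., and López, M.A., *Linear Semi-Infinite Optimization*, J. Wiley, Chichester, 1998.

[8] Goberna, M.A., Todorov, M.I., and Vera de Serio, V.N., On stable uniqueness in linear semi-infinite optimization, *J. Global Optim.*, Vol. 53, pp. 347-361, 2012.

[9] Guddat, J., and Jongen, H.Th., Structural stability in nonlinear optimization, *Optimization*, Vol. 18, pp. 617-631, 1987.

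[10] Hartman, P., and Nirenberg, L., On spherical image maps whose Jacobians do not change sign, *Amer. J. Math.*, Vol. 81, pp. 901-920, 1959.

[11] Helbig, S., and Todorov, M.I., Unicity results for general linear semi-infinite optimization problems using a new concept of active constraints, *Appl. Math. Optim.*, Vol. 38, pp. 21-43, 1998.

[12] Jongen, H.Th., and Rückmann, J.-J., On stability and deformation in semi-infinite optimization. *Semi-Infinite Programming*, Edited by R. Reemtsen and J.-J. Rückmann, Kluwer, Boston, pp. 29-67, 1998.

[13] Jongen, H.Th., and Weber, G.-W., Nonlinear optimization: characterization of structural stability, *J. Global Optim.*, Vol. 1, pp. 47-64, 1991.

[14] Lemaréchal, C., Oustry, F., and Sagastizábal, C., The $\mathcal U$-Lagrangian of a convex function, *Trans. Amer. Math. Soc.*, Vol. 352, pp. 711-729, 2000.

[15] Lewis, A.S., Active sets, nonsmoothness, and sensitivity, *SIAM J. Optim.*, Vol. 13, pp. 702-725, 2002.

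[16] Lewis, A.S., Liang, J., and Tian, T., Partial smoothness and constant rank, *SIAM J. Optim.*, Vol. 32, pp. 276-291, 2022.

[17] Nürnberger, G., Unicity in semi-infinite optimization. *Parametric Optimization and Approximation*, Edited by B. Brosowski and F. Deutsch, Birkhäuser, Basel, pp. 231-247, 1985.

[18] Wright, S.J., Identifiable surfaces in constrained optimization, *SIAM J. Control Optim.*, Vol. 31, pp. 1063-1079, 1993.
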